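\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{fact}[lem]{Fact}

\renewcommand{\paragraph}[1]{\vspace{4pt}\noindent\textbf{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\er}{\Delta\mathcal{L}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
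\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\prox}{\mathsf{prox}}
\newcommand{\proj}{\mathsf{Proj}}
\newcommand{\Anp}{\mathcal{A}_{\mathsf{NProx}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of the Optimal Rate for\\ Private Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassily, Feldman, Talwar and Thakurta proved that a convex Lipschitz population loss in $d$ dimensions can be minimized from $n$ samples, with $(\eps,\delta)$-differential privacy and in polynomial time, up to excess loss $O\big(1/\sqrt n+\sqrt{d\log(1/\delta)}/(\eps n)\big)$. We give a short proof of this theorem, with no smoothness assumption and no additional logarithmic factor.

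The algorithm is the localization scheme of Feldman, Koren and Talwar. We show that its analysis needs no generalization theorem: the rounds that absorb the privacy noise absorb the sampling error as well. One perturbation inequality for proximal points bounds both errors, and an induction on $n$ finishes the proof. The only tool from privacy is the Gaussian mechanism, and the only tool from statistics is the variance of an average.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{stochastic convex optimization} (SCO), one receives $n$ independent samples from an unknown distribution $\D$ and seeks a parameter $\bw\in\re^d$ with small \emph{population loss} $\cL(\bw)=\E_{z\sim\D}[\ell(\bw,z)]$, where each $\ell(\cdot,z)$ is convex and Lipschitz. In the private version of the problem (DP-SCO), the output must also be differentially private \cite{DMNS06}.

Two lower bounds limit what can be achieved. Even without privacy, the excess population loss is $\Omega(1/\sqrt n)$ \cite{NY83}. With privacy, even minimizing the empirical loss costs $\Omega(\min(1,\sqrt d/(\eps n)))$ \cite{BST14}. Matching these bounds is delicate because the empirical and population losses can differ by $\Omega(\sqrt{d/n})$ at some points of the domain \cite{Fel16}. Bassily, Feldman, Talwar and Thakurta \cite{BFTT19} showed that they can nevertheless be matched. We prove their theorem in the following form.

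\begin{thm}[Optimal rate for DP-SCO]\label{thm:main}
Let $\W\subset\re^d$ be a compact convex set contained in the Euclidean ball of radius $M$ about the origin. Let $\ell(\cdot,z)$ be convex and $L$-Lipschitz on $\W$ for every $z$. For all $n\ge1$, $0<\eps\le1$ and $0<\delta\le1/3$, there is an $(\eps,\delta)$-differentially private algorithm $\A$ such that, for every distribution $\D$ and $S\sim\D^n$,
\[
\E\big[\cL(\A(S))\big]-\min_{\bw\in\W}\cL(\bw)\;\le\;19\,ML\cdot\max\left(\frac1{\sqrt n},~\frac{\sqrt{d\log(1/\delta)}}{\eps\,n}\right).
\]
The algorithm uses $O(n^3)$ subgradient evaluations and $O(n^2)$ projections onto $\W$.
\end{thm}

This is the general, non-smooth form of the result, \cite[Theorem~4.4]{BFTT19}, together with its efficient implementation. There the constant is $24$ and $\delta\le1/n^2$. The rate is optimal up to the factor $\sqrt{\log(1/\delta)}$ (see Appendix~\ref{app:lower}). For smooth losses, \cite{BFTT19} also analyzes noisy mini-batch stochastic gradient descent (SGD) and objective perturbation, with smaller numerical constants and running times. Theorem~\ref{thm:main} gives the same rate for those losses, but we make no claim about those two algorithms.

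\subsection{Our contribution}

Our contribution is a simpler proof. The algorithm takes a proximal step of size $\eta$ on the empirical loss of half of the data, adds Gaussian noise, and recurses on the other half with step size $\eta/10$. Up to the choice of parameters and solver, this is the localization algorithm for non-smooth losses of Feldman, Koren and Talwar \cite{FKT20}.

We regard each round as an estimator of the proximal step on the \emph{population} loss, and we measure only its mean squared error. If the objective is changed, its proximal point moves by at most $\eta$ times the change in the subgradient at that one point (Lemma~\ref{lem:prox}). For a batch of $m$ samples this has two consequences:
\begin{itemize}
\item Replacing one sample moves the proximal point by at most $2\eta L/m$.
\item Replacing the distribution by the batch moves it by at most $\eta L/\sqrt m$ in root mean square.
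\end{itemize}
These are the sensitivity and the standard error of a sample mean. Hence each round is as accurate as private mean estimation, which is where the two terms in Theorem~\ref{thm:main} come from.

On its own, the second bound looks too weak. When $d$ is small the right step size is $\eta\approx M\sqrt n/L$, so the error $\eta L/\sqrt m$ is comparable to the radius of the domain. However, the later rounds pay only $O(r^2/\eta)$ for starting at distance $r$ from a good point, and for $r\approx M$ this is $O(ML/\sqrt n)$. Localization was designed to treat the privacy noise in this way. Once the sampling error is treated in the same way, we never have to bound the population loss of an empirical minimizer. Each batch is compared with $\D$ at a single point, and that point is fixed before the batch is drawn.

\paragraph{Related work:}
The proof in \cite{BFTT19} combines the privacy analysis of subsampled noisy SGD, a convergence bound, the uniform stability of SGD, the theorem that stability implies generalization \cite{BE02}, and Moreau--Yosida smoothing. Bassily, Feldman, Guzm\'an and Talwar \cite{BFGT20} removed the smoothing by proving a stability bound for non-smooth SGD. Their argument keeps the other four ingredients. With full batches it avoids subsampling, but it still composes privacy guarantees over all iterations. Gopi, Lee and Liu \cite{GLL22} use a regularized exponential mechanism, which calls for functional inequalities and a sampler for log-concave measures. The two linear-time algorithms of \cite{FKT20} require smoothness, and their analyses combine the contractivity of gradient steps with a convergence theorem for SGD.

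The closest proof, and with \cite{BFGT20} the simplest that we know of, is the one in \cite{FKT20} for non-smooth losses. It uses the Gaussian mechanism, the sensitivity of regularized empirical minimizers, an approximate solver and a comparison between consecutive rounds, as we do. It also needs the excess population loss theorem for regularized empirical minimizers \cite{SSSS09}, which is proved through stability and generalization. Our proof drops that theorem and reuses the sensitivity inequality in its place.

The individual ideas we use are known. Comparing consecutive proximal points of the population loss is the basis of proxBoost \cite{DDXZ21}, and of the population-level localization of Asi, Liu and Tian \cite{ALT24}. The latter work proves high-probability bounds for heavy-tailed gradients, using a private gradient method, a generalization argument and an aggregation step in every round. Lowy \cite{Low26} combines that framework with output perturbation. Bounding the displacement of a minimizer by a gradient at the unperturbed minimizer is classical in stochastic programming (see \cite{SDR09}). What we add is the observation that these two ideas, applied in mean square, already prove Theorem~\ref{thm:main}. We have not optimized the running time, and the algorithms of \cite{FKT20,BFGT20} are faster.

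\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation:}
Norms are Euclidean and logarithms are natural. The objects $\W,M,\ell,L,\eps,\delta$ are as in Theorem~\ref{thm:main}, and $\Z$ is the data domain. We write $\proj_\W$ for the projection onto $\W$, which is non-expansive. The empirical loss of a batch $B=(z_1,\dots,z_m)$ is $\hL_B(\bw)=\frac1m\sum_{i=1}^m\ell(\bw,z_i)$. The left-hand side in Theorem~\ref{thm:main} is denoted by $\er(\A;\D)$. As usual, functions of $z$ are measurable and $\cL$ is finite.

We take each $\ell(\cdot,z)$ to be convex and $L$-Lipschitz on all of $\re^d$, so that subgradients exist and have norm at most $L$. This loses no generality, since $\bw\mapsto\min_{\bv\in\W}\big(\ell(\bv,z)+L\norm{\bw-\bv}\big)$ is such a function and agrees with $\ell(\cdot,z)$ on $\W$. For differentiable losses, the next fact says only that gradients commute with averaging.

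\begin{fact}[\cite{Roc70,Ber73}]\label{fact:sub}
Every subgradient of $\hL_B$ at a point $\bp$ equals $\frac1m\sum_i\bg_i$ for some $\bg_i\in\partial\ell(\bp,z_i)$. Every subgradient of $\cL$ at $\bp$ equals $\E_{z\sim\D}[\bg(z)]$ for some measurable map with $\bg(z)\in\partial\ell(\bp,z)$ almost surely.
\end{fact}

\paragraph{Differential privacy \cite{DMNS06,DKMMN06}:}
Two datasets of the same size are \emph{neighbors} if they differ in one entry. An algorithm $\A$ is $(\eps,\delta)$-differentially private if $\PP[\A(S)\in\cO]\le e^\eps\,\PP[\A(S')\in\cO]+\delta$ for all neighbors $S,S'$ and all events $\cO$. This property is preserved by post-processing.

\begin{fact}[Gaussian mechanism {\cite[Theorem~A.1]{DR14}}]\label{fact:gauss}
Let $\bv:\Z^m\to\re^d$ satisfy $\norm{\bv(B)-\bv(B')}\le\Delta$ for all neighbors $B,B'$. If $0<\eps\le1$ and $\sigma^2>2\Delta^2\log(1.25/\delta)/\eps^2$, then $\bv(B)+\cN(\bzero,\sigma^2\mathbb{I}_d)$ is $(\eps,\delta)$-differentially private.\footnote{The reference assumes $\eps<1$. Since the condition on $\sigma$ is strict, the case $\eps=1$ follows by decreasing $\eps$ slightly.}
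\end{fact}

\paragraph{Proximal points:}
For a convex function $f:\re^d\to\re$, a step size $\eta>0$ and $\bw\in\W$, let
\[
\prox_{\eta f}(\bw)=\arg\min_{\bu\in\W}\Big(\eta f(\bu)+\tfrac12\norm{\bu-\bw}^2\Big).
\]
The first-order optimality condition at $\bp=\prox_{\eta f}(\bw)$ states that some $\bg\in\partial f(\bp)$ satisfies
\begin{equation}\label{eq:opt}
\ip{\eta\bg+\bp-\bw}{\bu-\bp}\ge0\qquad\text{for all }\bu\in\W.
\end{equation}
We call such a $\bg$ a \emph{certificate} for $\bp$. We need two standard consequences of \eqref{eq:opt}.

\begin{lem}\label{lem:prox}
Let $\bp=\prox_{\eta f}(\bw)$ have certificate $\bg$.
\begin{enumerate}
\item[(a)] For every $\bu\in\W$, we have $f(\bp)-f(\bu)\le\norm{\bw-\bu}^2/(4\eta)$.
\item[(b)] For every convex $h:\re^d\to\re$ and every $\bg'\in\partial h(\bp)$, we have $\norm{\prox_{\eta h}(\bw)-\bp}\le\eta\norm{\bg-\bg'}$.
\end{enumerate}
\end{lem}

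\begin{proof}
(a) By convexity, \eqref{eq:opt}, and the inequality $4\ip{\mathbf a}{\mathbf b}\le\norm{\mathbf a+\mathbf b}^2$,
\[
\eta\big(f(\bp)-f(\bu)\big)\le\ip{\eta\bg}{\bp-\bu}\le\ip{\bw-\bp}{\bp-\bu}\le\tfrac14\norm{\bw-\bu}^2.
\]
(b) Let $\bq=\prox_{\eta h}(\bw)$ have certificate $\bs\in\partial h(\bq)$. Add \eqref{eq:opt} for $\bp$, at $\bu=\bq$, to \eqref{eq:opt} for $\bq$, at $\bu=\bp$. This gives the first inequality in
\[
\norm{\bq-\bp}^2\le\eta\ip{\bg-\bs}{\bq-\bp}\le\eta\ip{\bg-\bg'}{\bq-\bp}.
\]
The second holds because $\ip{\bs-\bg'}{\bq-\bp}\ge0$ by convexity of $h$. Now apply Cauchy--Schwarz.
\end{proof}

\section{Private SCO via Noisy Proximal Steps}\label{sec:main}

Algorithm~\ref{alg:main} is recursive, and $n$ always denotes the size of the dataset in the current call. The privacy parameters are the same in all calls. Step~\ref{step:prox} allows an error only for the sake of the running time, which we discuss at the end of the section.

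\begin{algorithm}[H]
\caption{$\Anp(S,\bw,\eta)$: Noisy proximal steps for convex, Lipschitz losses}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $S=(z_1,\dots,z_n)$, starting point $\bw\in\W$, step size $\eta>0$.
\STATE If $n<10$, stop and output $\bw$.
\STATE Let $m:=\lceil n/2\rceil$. Split $S$ into $B:=(z_1,\dots,z_m)$ and $S^+:=(z_{m+1},\dots,z_n)$.
\STATE From $B,\bw,\eta$, deterministically compute a point $\bv$ within distance $\frac{\eta L}{4m}$ of $\prox_{\eta\hL_B}(\bw)$.\label{step:prox}
\STATE Let $\bw^+:=\proj_\W(\bv+\bG)$, where $\bG\sim\cN(\bzero,\sigma^2\mathbb{I}_d)$ and $\sigma:=\frac{4\eta L\sqrt{\log(1/\delta)}}{\eps\,m}$.
\STATE Output $\Anp(S^+,\bw^+,\eta/10)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Privacy guarantee of $\Anp$]\label{thm:priv}
For every $\bw\in\W$ and $\eta>0$, the algorithm $\Anp(\cdot,\bw,\eta)$ is $(\eps,\delta)$-differentially private.
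\end{thm}

\begin{proof}
We first show that $\bw^+$ is a private function of $B$. Write a certificate for $\prox_{\eta\hL_B}(\bw)$ as $\frac1m\sum_i\bg_i$, using Fact~\ref{fact:sub}. If $B'$ is a neighbor of $B$, changing one term of this average gives a subgradient of $\hL_{B'}$ at the same point. The two averages differ by at most $2L/m$, so by Lemma~\ref{lem:prox}(b) the two proximal points are within $2\eta L/m$ of each other. Hence $\bv$ changes by at most $\Delta=2.5\,\eta L/m$. Since $\delta\le1/3$, we have
\[
2\cdot2.5^2\log(1.25/\delta)\le12.5\cdot1.25\log(1/\delta)<16\log(1/\delta),
\]
and Fact~\ref{fact:gauss} shows that $\bw^+$ is $(\eps,\delta)$-differentially private.

Now use induction on $n$. For $n<10$ the data are ignored. Otherwise, consider two neighboring datasets. If they differ in $B$, the output is the same post-processing of $\bw^+$ in both runs. If they differ in $S^+$, then $\bw^+$ has the same distribution in both runs, and the recursive call is $(\eps,\delta)$-differentially private for each value of $\bw^+$.
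\end{proof}

We state the accuracy guarantee in terms of
\[
\gamma(n)=\frac2n+\frac{16\,d\log(1/\delta)}{\eps^2n^2}.
\]

\begin{thm}[Excess population loss of $\Anp$]\label{thm:loss}
For every $n\ge1$, every distribution $\D$, all $\bw,\bu\in\W$ and every $\eta>0$, if $S\sim\D^n$ then
\[
\E\big[\cL(\Anp(S,\bw,\eta))\big]-\cL(\bu)\;\le\;\frac{\norm{\bw-\bu}^2}{4\eta}+20\,\eta L^2\gamma(n).
\]
\end{thm}

The proof rests on the following bound on the error of one round.

\begin{lem}\label{lem:round}
Let $n\ge10$, $S\sim\D^n$ and $\bp=\prox_{\eta\cL}(\bw)$. Then $\E\norm{\bw^+-\bp}^2\le\eta^2L^2\gamma(m)$.
\end{lem}

\begin{proof}
Write a certificate for $\bp$ as $\bg=\E_{z\sim\D}[\bg(z)]$, using Fact~\ref{fact:sub}. Neither $\bp$ nor the map $\bg(\cdot)$ depends on $B$. Therefore $\bg'=\frac1m\sum_{i=1}^m\bg(z_i)$ is an average of independent vectors with mean $\bg$ and norm at most $L$. It is also a subgradient of $\hL_B$ at $\bp$, so Lemma~\ref{lem:prox}(b) gives
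\[
\E\norm{\prox_{\eta\hL_B}(\bw)-\bp}^2\le\eta^2\,\E\norm{\bg'-\bg}^2\le\frac{\eta^2L^2}{m}.
\]
The projection does not increase the distance to $\bp$, and $\bG$ is centered and independent of $\bv$. Using the triangle inequality in mean square for the error in Step~\ref{step:prox}, we get
\[
\E\norm{\bw^+-\bp}^2\le\E\norm{\bv-\bp}^2+d\sigma^2\le\Big(\frac{\eta L}{\sqrt m}+\frac{\eta L}{4m}\Big)^2+d\sigma^2\le\eta^2L^2\gamma(m).\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:loss}}
We use induction on $n$. If $n<10$, the output is $\bw$, and the claim follows from $20\gamma(n)\ge1$ and
\[
\cL(\bw)-\cL(\bu)\le L\norm{\bw-\bu}\le\frac{\norm{\bw-\bu}^2}{4\eta}+\eta L^2.
\]
Let $n\ge10$. Then $m\ge n/2$ and $n-m\ge0.45\,n$, so $\gamma(m)\le4\gamma(n)$ and $\gamma(n-m)\le5\gamma(n)$. The sample $S^+$ is independent of $\bw^+$. Condition on $\bw^+$ and apply the induction hypothesis to the recursive call, with $\bp=\prox_{\eta\cL}(\bw)$ in the role of $\bu$. Averaging over $\bw^+$ and using Lemma~\ref{lem:round}, we obtain
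\begin{align*}
\E\big[\cL(\Anp(S,\bw,\eta))\big]-\cL(\bp)
&\le\frac{10}{4\eta}\,\E\norm{\bw^+-\bp}^2+2\,\eta L^2\gamma(n-m)\\
&\le10\,\eta L^2\gamma(n)+10\,\eta L^2\gamma(n).
\end{align*}
By Lemma~\ref{lem:prox}(a), $\cL(\bp)-\cL(\bu)\le\norm{\bw-\bu}^2/(4\eta)$. Adding the two bounds completes the induction.\qed

\subsubsection*{Proof of Theorem~\ref{thm:main}}
Let $\A$ run $\Anp$ from $\bw=\proj_\W(\bzero)$ with $\eta=M/\big(L\sqrt{80\,\gamma(n)}\big)$. It is private by Theorem~\ref{thm:priv}. If $\bu$ minimizes $\cL$ over $\W$, then $\norm{\bw-\bu}\le\norm{\bu}\le M$, and Theorem~\ref{thm:loss} gives
\[
\er(\A;\D)\le ML\sqrt{20\,\gamma(n)}\le\sqrt{360}\;ML\cdot\max\left(\frac1{\sqrt n},~\frac{\sqrt{d\log(1/\delta)}}{\eps\,n}\right).
\]
Since $\sqrt{360}<19$, this is the stated bound.

It remains to implement Step~\ref{step:prox}. We use the textbook guarantee for the subgradient method on a strongly convex function, whose proof is recalled in Appendix~\ref{app:solver}.

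\begin{fact}\label{fact:solver}
Let $f:\re^d\to\re$ be convex and $L$-Lipschitz, and let $\bw\in\W$. With $T$ subgradients of $f$ at points of $\W$ and $T$ projections, one can deterministically find a point within distance $2\eta L/\sqrt T$ of $\prox_{\eta f}(\bw)$.
\end{fact}

Thus $T=64m^2$ iterations suffice in Step~\ref{step:prox}, and each uses $m$ subgradients of $\ell$. The batch sizes sum to at most $n$, so $\A$ uses at most $64n^3$ subgradients and $O(n^2)$ projections.\qed

\appendix

\section{Proof of Fact~\ref{fact:solver}}\label{app:solver}

Let $\bp=\prox_{\eta f}(\bw)$ have certificate $\bg$. Start from $\by_1=\bw$. For $t=1,\dots,T$, take $\bg_t\in\partial f(\by_t)$ and set
\[
\bs_t=\eta\bg_t+\by_t-\bw,\qquad\by_{t+1}=\proj_\W(\by_t-\bs_t/t).
\]
Since $\norm{\by_{t+1}-\bw}\le(1-1/t)\norm{\by_t-\bw}+\eta L/t$, every iterate is within $\eta L$ of $\bw$, and so $\norm{\bs_t}\le2\eta L$. By convexity and \eqref{eq:opt},
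\[
\ip{\bs_t}{\by_t-\bp}=\norm{\by_t-\bp}^2+\eta\ip{\bg_t-\bg}{\by_t-\bp}+\ip{\eta\bg+\bp-\bw}{\by_t-\bp}\ge\norm{\by_t-\bp}^2.
\]
Consequently,
\[
t^2\norm{\by_{t+1}-\bp}^2\le\norm{t(\by_t-\bp)-\bs_t}^2\le(t-1)^2\norm{\by_t-\bp}^2+4\eta^2L^2.
\]
Summing over $t$ gives $\norm{\by_{T+1}-\bp}^2\le4\eta^2L^2/T$.\qed

\section{Optimality of the Rate}\label{app:lower}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows how the matching lower bound follows from two earlier results. Let $\W$ be the ball of radius $M$, and let $\ell(\bw,z)=-\ip{\bw}{z}$ with $\norm z\le L$.
\begin{itemize}
\item Every algorithm has expected excess population loss $\Omega(ML/\sqrt n)$ on some distribution \cite{NY83}.
\item For $\eps=O(1)$ and $\delta=o(1/n)$, every $(\eps,\delta)$-differentially private algorithm has expected excess \emph{empirical} loss $\Omega\big(ML\min(1,\sqrt d/(\eps n))\big)$ on some dataset of size $n$ \cite[Section~5]{BST14}.
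\end{itemize}
We transfer the second bound to the population loss by the resampling reduction of \cite[Appendix~C]{BFTT19}. The privacy calculation follows the treatment of sampling with replacement in \cite{BNSV15}.

Let $n\ge2$, and let $\A$ be $(\eps,\delta)$-differentially private with $\eps\le1$. Define $\cB(S)$ by running $\A$ on $n$ independent uniform draws from $S$. The expected excess empirical loss of $\cB$ on $S$ is exactly $\er(\A;\D_S)$, where $\D_S$ is the empirical distribution of $S$. It therefore suffices to show that $\cB$ is $(3\eps,41\delta)$-differentially private.

Suppose that $S$ and $S'$ differ at index $k$, and let $R\sim\mathrm{Bin}(n,1/n)$ count the draws of that index. Replace each such draw by an independent uniform draw from the other indices. The resulting sample is the same for $S$ and $S'$ and is independent of $R$. Fix an event $\cO$, and let $a$ be the probability that $\A$ maps this sample into $\cO$. Applying the definition of privacy $R$ times gives
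\[
\PP[\cB(S)\in\cO\mid R]\le e^{\eps R}(a+R\delta),\qquad
\PP[\cB(S')\in\cO\mid R]\ge e^{-\eps R}a-R\delta.
\]
We have $\E[R]=1$, so $\E[e^{-\eps R}]\ge e^{-\eps}$ by Jensen's inequality. With $b=1+(e^\eps-1)/n\le e^{2\eps/n}$, we also have $\E[e^{\eps R}]=b^n\le e^{2\eps}$ and $\E[Re^{\eps R}]=e^\eps b^{n-1}\le e^{3\eps}$. Averaging over $R$ and eliminating $a$ yields
\[
\PP[\cB(S)\in\cO]\le e^{2\eps}a+e^{3\eps}\delta\le e^{3\eps}\,\PP[\cB(S')\in\cO]+2e^{3\eps}\delta,
\]
and $2e^{3\eps}<41$. Hence, for $\eps\le1$ and $\delta=o(1/n)$, every $(\eps,\delta)$-differentially private algorithm $\A$ satisfies
\[
\sup_\D\,\er(\A;\D)=\Omega\left(ML\cdot\max\left(\frac1{\sqrt n},~\min\Big(1,\frac{\sqrt d}{\eps n}\Big)\right)\right).
\]
Any fixed output has excess loss at most $2ML$. Together with Theorem~\ref{thm:main}, this determines the optimal rate up to a factor of $O(\sqrt{\log(1/\delta)})$.

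\end{document}
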